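# Limits of Task-Agnostic Wasserstein Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein coreset replaces a distribution by $B$ equally weighted points and is meant to serve many tasks at once. We determine how well one coreset can compete with the best coreset for each Wasserstein order, for the same distribution and the same budget. On every Polish metric space, provided the relevant moments are finite, any two orders can be served within a factor 4. Three cannot be served within any constant factor. For the orders in $[p,q]$, the worst-case factor is $\Theta(B^{(1/p-1/q)/8})$, and the lower bound needs only three orders and a dataset in $\mathbb R^3$.

We also study global minimizers of $W_2$, the objective approximated by the Sinkhorn coreset method of Yin, Qiu and Wang. In the worst case their $W_1$ error is $\Theta(\sqrt B)$ times the optimum. However, for every distribution with a finite second moment, they lose more than a factor $R$ at only $O(B/R)$ of the budgets between $B$ and $2B$.

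## 1 Introduction

A coreset is often built before anyone knows what it will be used for, so it should approximate the data distribution itself. Claici et al. (2018) proposed measuring this approximation by Wasserstein distances. Yin et al. (2025) developed the proposal into the Wasserstein coreset via Sinkhorn loss (WCSL). They call their coreset task-agnostic on the basis of two families of tasks, one associated with $W_1$ and the other with $W_2$. Their algorithm minimizes a smoothed version of $W_2^2$, and they prove that exact Wasserstein coresets are consistent as the budget grows.

Different orders have different optimal coresets, which raises two questions. Can any method return one coreset that is nearly optimal for all the orders of interest? And how much is lost on Lipschitz tasks, that is, in $W_1$, by minimizing $W_2$ alone?

One line of earlier work studies *rates* of equal-weight approximation (Chevallier, 2018; Xu & Berger, 2019; Quattrocchi, 2024; Seeger, 2025). Hilbert-curve stratification attains the worst-case rate on the cube for each finite order (Li et al., 2022). For the uniform distribution on a cube of dimension at least two, one sequence has the optimal rate for all orders (Gwozdz, 2026). Boedihardjo (2025) compares random samples with optimal equal-weight quantizers of general measures. These results do not compare one coreset with several exact optima for an arbitrary distribution.

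A second line concerns *several objectives with free weights*. Graf et al. (2008) study the asymptotic performance of a quantizer at an order for which it was not designed. Constant-factor solutions for all $\ell^p$ norms exist in load balancing (Azar et al., 2004), whereas $k$-median and $k$-center are already incompatible (Alamdari & Shmoys, 2017). Equal weights turn out to behave differently from both.

Our contributions, which to our knowledge are new, are the following.

(i) Any two orders can be served within a factor 4 by points from the support of the data.

(ii) The worst-case cost of serving all orders in $[p,q]$ is $B^{(1/p-1/q)/8}$, up to absolute constants. This is $B^{1/16}$ for $[1,2]$ and $B^{1/8}$ for $[1,\infty]$. The lower bound applies to every equal-weight coreset, however it is computed.

(iii) Exact $W_2$ minimization loses a factor $\Theta(\sqrt B)$ in $W_1$ in the worst case, but large losses occur at few budgets. The upper bounds extend to global minimizers of the WCSL objective, with an additive regularization term.

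Section 2 fixes notation. Section 3 treats arbitrary coresets, and Section 4 treats minimizers of the quadratic objective. Section 5 discusses what remains open. Proofs are in the appendix.

## 2 Background

Let $\xi$ be a probability measure on a Polish metric space $(\mathcal X,d)$. Let $\Delta_B$ be the set of measures $B^{-1}\sum_{j=1}^B\delta_{y_j}$, with repetitions allowed. For $1\le p\le\infty$, put
$$e_p(B)=\inf_{\nu\in\Delta_B}W_p(\xi,\nu).$$
We write $e_p$ when the budget is clear. A finite moment of order $\infty$ means bounded support. The set $\Delta_B$ is weakly closed, so $e_p=0$ only if $\xi\in\Delta_B$. The letters $C,c$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

For $x\in[0,1]$, with $1/0=\infty$, define $D_x=B^xW_{1/x}$ on $\Delta_B$. By Birkhoff's theorem, $D_x(\nu,\nu')$ is the least $\ell^{1/x}$ norm of the distances in a matching of the two point lists. Hence
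$$D_y\le B^{(y-x)_+}D_x. \tag{1}$$

The Sinkhorn loss $S_\lambda(\xi,\nu)$ is the cost $\int d^2\,\mathrm d\pi$ of the coupling that minimizes $\int d^2\,\mathrm d\pi+\lambda^{-1}\mathrm{KL}(\pi\,|\,\xi\otimes\nu)$. The WCSL objective is $\nu\mapsto S_\lambda(\xi,\nu)$ on $\Delta_B$. Call $\nu\in\Delta_B$ **$\delta$-optimal** if
$$W_2^2(\xi,\nu)\le e_2(B)^2+\delta^2.$$
The relative entropy above lies in $[0,\log B]$, so $W_2^2\le S_\lambda\le W_2^2+\lambda^{-1}\log B$. Every global minimizer of the WCSL objective is therefore $\delta$-optimal with $\delta=\sqrt{\lambda^{-1}\log B}$.

## 3 One Coreset for Several Orders

### 3.1 Two Orders

**Theorem 3.1.** *Let $1\le p\le q\le\infty$, and let $\xi$ have a finite moment of order $q$. For every $B$, some $\nu\in\Delta_B$ supported in $\operatorname{supp}\xi$ satisfies*
$$W_p(\xi,\nu)\le4e_p\quad\text{and}\quad W_q(\xi,\nu)\le4e_q.$$

Thus the two distances considered by Yin et al. are always compatible. The proof is a randomized form of the classical theorem of König and van der Waerden that two partitions into equal parts have a common transversal.

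### 3.2 Three or More Orders

Three partitions need not have a common transversal. This obstruction can be realized by three orders of one Euclidean distance.

**Theorem 3.2.** *Let $1\le p<q\le\infty$ and $B\ge4$, and define $s$ by $2/s=1/p+1/q$. There is a dataset of $2B$ points in $\mathbb R^3$, with repetitions, whose empirical measure $\xi$ satisfies*
$$\max_{r\in\{p,s,q\}}\frac{W_r(\xi,\nu)}{e_r}\ge c\,B^{(1/p-1/q)/8}\qquad\text{for every }\nu\in\Delta_B.$$

For example, adding $W_{4/3}$ to $W_1$ and $W_2$ forces a loss of order $B^{1/16}$. Adding $W_\infty$ instead forces $B^{1/8}$. Neither further orders in the range nor a more complicated space can make the loss worse.

**Theorem 3.3.** *Let $1\le p<q\le\infty$, and let $\xi$ have a finite moment of order $q$. For every $B$ there is $\nu\in\Delta_B$ such that*
$$W_r(\xi,\nu)\le C\,B^{(1/p-1/q)/8}\,e_r\qquad\text{for all }r\in[p,q].$$

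The proof splices coresets given by Theorem 3.1. Splicing preserves any error bound whose logarithm is convex in $1/r$. The exponent $1/8$ then comes from a one-variable approximation problem, solved in Lemma 3.

## 4 The Lipschitz Error of the Quadratic Objective

Throughout this section, $\xi$ has a finite second moment.

### 4.1 A Prescribed Budget

Although a good coreset for both $W_1$ and $W_2$ exists, minimizing $W_2$ need not find it.

**Theorem 4.1.** *(a) Every $\delta$-optimal $\nu\in\Delta_B$ satisfies*
$$W_1(\xi,\nu)\le(1+2\sqrt B)\,e_1(B)+\delta.$$

*(b) Let $n\ge3$, $R<\sqrt{n-1}$ and $B_0\ge n$. There is a measure $\xi$ on $n$ points of $\mathbb R^2$ such that, at every budget $B\le B_0$ divisible by $n$, every $W_2$ minimizer has $W_1(\xi,\nu)>R\,e_1(B)$.*

Taking $n=B$ places the worst-case ratio between $\sqrt{B-1}$ and $1+2\sqrt B$.

### 4.2 Most Budgets

The example in part (b) uses divisibility. The next theorem shows that every example must concentrate its large losses on few budgets.

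**Theorem 4.2.** *Let $A\subseteq\{B,\dots,2B-1\}$ and $N\in A$. Every $\delta$-optimal $\nu\in\Delta_N$ satisfies*
$$W_1(\xi,\nu)\le C\,\frac{B}{|A|}\,\max_{M\in A}e_1(M)+C\delta.$$

**Corollary 4.3.** *(a) Every global minimizer $\nu\in\Delta_B$ of the WCSL objective satisfies*
$$W_1(\xi,\nu)\le C\max_{B\le M<2B}e_1(M)+C\sqrt{\lambda^{-1}\log B}.$$

*(b) For $R\ge1$, at most $CB/R$ budgets $N\in[B,2B)$ have a $W_2$ minimizer with $W_1(\xi,\nu)>R\,e_1(N)$.*

For (a), take $A$ to be the whole window. For (b), let $A$ be the set of budgets in question, and choose $N\in A$ with the largest $e_1(N)$.

In particular, whenever $e_1(B)=O(B^{-\alpha})$, exact $W_2$ minimizers also have $W_1$ error $O(B^{-\alpha})$. This needs no density or dimension assumption, and it holds even if $e_2(B)$ decays much more slowly.

The order 2 cannot be replaced by a finite order $q>2$. Take $\xi=(1-\eta)\delta_0+\eta\delta_1$ on $\mathbb R$ and let $\eta\to0$. The $W_q$ minimizer in $\Delta_N$ has a point at $(1+o(1))(N\eta)^{1/(q-1)}$, while $e_1(N)\le\eta$. Its $W_1$ ratio therefore diverges at every fixed budget.

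## 5 Discussion

An equal-weight coreset can always be nearly optimal for two Wasserstein orders. Over a range of orders, the best possible guarantee is the power of $B$ in Theorems 3.2 and 3.3. The quadratic objective does not attain this guarantee at every budget, but it is nearly optimal for Lipschitz tasks at most budgets.

Our upper bounds concern existence and global optimization, and their constants are large. They say nothing about the stationary points reached by gradient descent.

One exponent remains undetermined. Theorem 4.1(b) gives $\lfloor B/(\lceil R^2\rceil+2)\rfloor$ budgets in $[B,2B)$ with ratio above $R$, whereas Corollary 4.3 allows $CB/R$. We also leave open whether Theorem 3.2 holds in the plane for all $p<q$.

## Appendix

## A Proofs of theorems

### A.1 Technical Lemmas

Let $\nu,\nu'\in\Delta_B$ have points $(y_j)$ and $(y'_j)$, and fix a coupling of each with $\xi$. Gluing gives a triple $(X,J,J')$, with $J$ and $J'$ uniform on $\{1,\dots,B\}$, such that $(X,y_J)$ and $(X,y'_{J'})$ realize the two couplings.

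**Lemma 1.** *There are a random permutation $\sigma$ and random points $X_1,\dots,X_B$ such that $(X_j,\sigma(j))$ has the law of $(X,J')$ given $J=j$, for every $j$.*

*Proof.* The matrix $\mathbb P(J'=k\mid J=j)$ is doubly stochastic. By Birkhoff's theorem it equals $\mathbb P(\sigma(j)=k)$ for a random permutation $\sigma$. Given $\sigma$, draw $X_j$ from the law of $X$ given $J=j$ and $J'=\sigma(j)$. □

We write $\hat\nu=B^{-1}\sum_j\delta_{X_j}$. Its mean is $\xi$.

The next lemma applies Stechkin's estimate for best $m$-term approximation to a matching.

**Lemma 2.** *Let $\nu^-,\nu^+\in\Delta_B$, $z\in(0,1]$ and $\mu\in[0,1]$, and put $D=D_z(\nu^-,\nu^+)$. There is $\nu\in\Delta_B$ with*
$$D_x(\nu,\nu^-)\le B^{\mu(x-z)}D\quad(x\le z),\qquad D_x(\nu,\nu^+)\le B^{\mu(x-z)}D\quad(x\ge z).$$

*Proof.* Take an optimal matching for $D_z$, and let $m=B^\mu$. From the $\lfloor m\rfloor$ longest pairs choose the point of $\nu^-$. From the other pairs choose the point of $\nu^+$. The second bound is Hölder's inequality.

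The distances in the other pairs have $\ell^{1/z}$ norm at most $D$ and maximum at most $Dm^{-z}$. For $x\le z$, their $\ell^{1/x}$ norm is therefore at most $(Dm^{-z})^{1-x/z}D^{x/z}=Dm^{x-z}$. □

**Lemma 3.** *Let $I$ be a compact interval of length $\theta>0$, and let $\phi:I\to\mathbb R$ be nondecreasing and 1-Lipschitz. There are a convex, nondecreasing, 1-Lipschitz function $G$ and a set $P\subset I$ of at most 20 points, including both endpoints, such that $G\ge\phi$ on $P$ and*
$$\min_{x\in P}\{G(x)+(y-x)_+\}\le\phi(y)+\theta/8\qquad\text{for all }y\in I. \tag{2}$$

*Proof.* Rescale so that $I=[0,1]$. The function $\psi(x)=x-\phi(x)$ is also nondecreasing and 1-Lipschitz. Let $\check\phi$ be the greatest convex minorant of $\phi$, and put $h=\phi-\check\phi$. Then $h(0)=h(1)=0$. The function $\check\phi$ has slopes in $[0,1]$ and is affine on each component of $\{h>0\}$.

Among intervals $[u,v]\subset I$ of length $1/2$, choose one that maximizes $t=\min_{[u,v]}h$. Every component of $\{h>t\}$ then has length at most $1/2$. We claim that
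$$[\psi(u)-\psi(0)]+[\phi(1)-\phi(v)]\le\tfrac12-4t. \tag{3}$$

This is clear if $t=0$. Otherwise $[u,v]$ lies in a component $(u_0,v_0)$ of $\{h>0\}$, on which $\check\phi$ has some slope $\mu$. The slope bounds on $\phi$ give $t\le(1-\mu)(u-u_0)$ and $t\le\mu(v_0-v)$. Hence $0<\mu<1$, and
$$\phi(u)-\phi(u_0)=h(u)+\mu(u-u_0)\ge\frac t{1-\mu},$$
$$\psi(v_0)-\psi(v)=h(v)+(1-\mu)(v_0-v)\ge\frac t\mu.$$
The left side of (3) is thus at most $u+(1-v)-t/(\mu(1-\mu))$, which proves the claim.

Put $\epsilon=1/8-t$, which is nonnegative by (3). Divide $[0,1]$ into ten closed intervals:

- four covering $[0,u]$, on each of which $\psi$ increases by at most $\epsilon$;
- the two halves of $[u,v]$;
- four covering $[v,1]$, on each of which $\phi$ increases by at most $\epsilon$.

Let $G=\check\phi+t$ and $Z=\{h\le t\}=\{G\ge\phi\}$. Note that $G\le\phi+t$. Let $P$ consist of the first and last points of $Z$ in each of the ten intervals that meets $Z$.

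Take $y\in[a,b]$, where $a<b$ are consecutive points of $P$. Suppose first that $(a,b)$ misses $Z$. Then $b-a\le1/2$. On $[a,b]$ we have $G\le\phi$, and $G$ is affine with some slope $\mu$. Therefore
$$\min\{G(a)+y-a,\,G(b)\}-\phi(y)\le\min\{(1-\mu)(y-a),\,\mu(b-y)\}\le\mu(1-\mu)(b-a)\le\tfrac18.$$

Otherwise, by the definition of $P$, the interval $[a,b]$ lies in one of the ten intervals.

- In the first four, $G(a)+y-a\le\phi(y)+t+\psi(y)-\psi(a)\le\phi(y)+1/8$.
- In the last four, $G(b)\le\phi(b)+t\le\phi(y)+1/8$.
- In the middle two, $G(y)\le\phi(y)$, and one of $a,b$ is within $1/8$ of $y$. That point gives (2), because the slopes of $G$ lie in $[0,1]$. □

### A.2 Proof of Theorem 3.1

We may assume $\xi\notin\Delta_B$. Choose $\nu,\nu'$ with $W_p(\xi,\nu)\le\frac43e_p$ and $W_q(\xi,\nu')\le\frac43e_q$. Apply Lemma 1 to the corresponding optimal couplings.

For finite $p$ we have $\mathbb E\,W_p^p(\hat\nu,\nu)\le W_p^p(\xi,\nu)$. By Markov's inequality, the event $W_p(\hat\nu,\nu)>2W_p(\xi,\nu)$ has probability strictly less than $1/2$. For $p=\infty$ it has probability zero. The same holds for $q$ and $\nu'$.

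Some realization of $\hat\nu$ supported in $\operatorname{supp}\xi$ avoids both events. The triangle inequality completes the proof. □

### A.3 Proof of Theorem 3.2

**Parameters.** Put
$$x_1=1/p,\quad x_2=1/s,\quad x_3=1/q,\quad n=\lfloor\sqrt B/2\rfloor,\quad R=n^{(x_1-x_3)/4}.$$
Then $R\asymp B^{(1/p-1/q)/8}$. Define
$$c_1(x)=1,\qquad c_2(x)=R^{-1}n^{x-x_2},\qquad c_3(x)=n^{2(x-x_2)}.$$
Their values are as follows.

| | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|
| $x_1$ | $1$ | $R$ | $R^4$ |
| $x_2$ | $1$ | $R^{-1}$ | $1$ |
| $x_3$ | $1$ | $R^{-3}$ | $R^{-4}$ |

Thus
$$c_l(x_k)\ge R\,c_k(x_k)\qquad(l\ne k). \tag{4}$$
Let $L_k=c_k(1)$. Since $x_1\le1$, we have $1=L_1\le L_2\le L_3$.

**The network.** Take four terminals
$$v_0=(-L_2,1,1),\quad v_1=(-L_2,-1,-1),\quad v_2=(L_2,1,-1),\quad v_3=(L_2,-1,1).$$
Join them by six polygonal arcs, two of each type.

- The arcs of type 1 are the segments $v_0v_1$ and $v_2v_3$.
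- One arc of type 2 runs from $v_0$ through $(0,1+L_2,0)$ to $v_2$.
- One arc of type 3 runs from $v_0$ through $(-L_2-L_3,1,1+L_3)$ and $(L_2+L_3,-1,1+L_3)$ to $v_3$.
- The other arcs of types 2 and 3 are the images of these under $(z_1,z_2,z_3)\mapsto(z_1,-z_2,-z_3)$.

The two arcs of type $k$ pair up the terminals and have length $\asymp L_k$. Divide each into $n_k=n^{k-1}$ *hops* of equal arclength $\ell_k$. Then
$$n_k^x\ell_k\asymp c_k(x). \tag{5}$$

Let $d_\Gamma$ be the path metric of the network. We check that
$$d_\Gamma(z,z')\le C|z-z'| \tag{6}$$
on the four arcs of types 2 and 3, which contain all endpoints of hops. For two terminals, (6) follows by using only arcs of types 1 and 2.

Let $h(z)$ be the arclength from $z$ to the nearer end of its arc. Each of the functions $\pm z_2-1$ and $\pm z_3-1$ is at least $c\,h$ on one of the four arcs and is nonpositive on the other three. So $h(z)+h(z')\le C|z-z'|$ for points on different arcs. The first coordinate gives the same estimate for points on the first and last segments of an arc of type 3. In these cases, travelling through the nearer ends proves (6).

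The remaining pairs lie on one segment, or on adjacent segments that meet at an angle of at least $\pi/4$. For them (6) is immediate.

**The data.** Let $B\xi$ give mass $1/2$ to each terminal and mass 1 to every other endpoint of a hop. This uses mass $2n^2+2n-2\le B$. Add the remaining integer mass at $v_0$.

Moving mass $1/2$ forward across every hop of both arcs of type $k$ makes all masses integers. The total mass moved is $n_k$, so (5) gives
$$B^{x_k}e_{1/x_k}\le C\,c_k(x_k). \tag{7}$$

**The obstruction.** Let $\nu\in\Delta_B$. Moving each of its points to a nearest data point at most doubles every $W_r(\xi,\nu)$. We may therefore assume that $\nu$ is supported on the data. Put $\chi=B(\xi-\nu)$.

Delete a uniformly random hop from each of the six arcs. The data split into sets $V_0,\dots,V_3$, where $V_i$ contains the single terminal $v_i$. Let $U_k=V_0\cup V_k$. Since $\chi$ has total mass zero,
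$$\chi(U_1)+\chi(U_2)+\chi(U_3)=2\chi(V_0),$$
and the right side is an odd integer. Hence $\mathbb E|\chi(U_k)|\ge1/3$ for some $k$. Fix this $k$, and put $r=1/x_k$ and $\tau=\min_{l\ne k}n_l^{x_k}\ell_l$.

The set $U_k$ never separates the ends of a hop of type $k$. It separates the ends of a hop of type $l\neq k$ with probability $1/n_l$, which for finite $r$ is at most $(\ell_l/\tau)^r$. Summing along a shortest path gives
$$\mathbb P(U_k\text{ separates }z,z')\le(d_\Gamma(z,z')/\tau)^r.$$
Every coupling $\gamma$ of $B\xi$ and $B\nu$ therefore satisfies
$$\tfrac13\le\mathbb E|\chi(U_k)|\le\int(d_\Gamma/\tau)^r\,\mathrm d\gamma.$$
By (6), $B^{x_k}W_r(\xi,\nu)\ge c\tau$.

For $r=\infty$ the same conclusion holds. Indeed, $\gamma$ must charge a pair separated by some realization of $U_k$, and any such pair has $d_\Gamma\ge\tau$.

Finally, (4), (5) and (7) give $W_r(\xi,\nu)\ge cR\,e_r$. □

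### A.4 Proof of Theorem 3.3

We may assume $e_p>0$. If $B=1$, take a point $y$ with $W_p(\xi,\delta_y)\le2e_p$. For every $y'$ we have $d(y,y')\le2e_p+W_r(\xi,\delta_{y'})$, so $W_r(\xi,\delta_y)\le4e_r$.

Now let $B\ge2$. Put $I=[1/q,1/p]$, let $\theta$ be its length, and define
$$K_z=\{\nu\in\Delta_B:W_{1/z}(\xi,\nu)\le4e_{1/z}\}\qquad(z\in I).$$
These sets intersect pairwise by Theorem 3.1. Writing $\operatorname{diam}_x$ for the diameter in $D_x$, put
$$f_x(\nu)=\sup_{z\in I}D_x(\nu,K_z),\qquad\rho(x)=e_p+\inf_{z\in I}\operatorname{diam}_xK_z.$$
The function $f_x$ is 1-Lipschitz for $D_x$, and $0<\rho(x)\le9B^xe_{1/x}$. By (1),
$$f_y\le B^{(y-x)_+}f_x,\qquad\rho(y)\le B^{(y-x)_+}\rho(x). \tag{8}$$
We use two further facts.

**(F1)** For any $x,x'\in I$, some $\nu$ satisfies $f_x(\nu)\le\rho(x)$ and $f_{x'}(\nu)\le\rho(x')$. To see this, choose $z,z'$ with $\operatorname{diam}_xK_z\le\rho(x)$ and $\operatorname{diam}_{x'}K_{z'}\le\rho(x')$. Any $\nu\in K_z\cap K_{z'}$ works, because every set in the family meets both $K_z$ and $K_{z'}$.

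**(F2)** For all $\nu,\nu'$, the triangle inequality gives $D_x(\nu,\nu')\le f_x(\nu)+f_x(\nu')+\rho(x)$.

By (8), Lemma 3 applies to $\phi=\log_B\rho$. It gives $G$ and $P=\{x_1<\dots<x_m\}$ with $2\le m\le20$. For $k=2,\dots,m$, we construct $\nu_k$ such that
$$f_{x_i}(\nu_k)\le(2^k-2)B^{G(x_i)}\qquad(i\le k). \tag{9}$$
Fact (F1) gives $\nu_2$.

Given $\nu_k$ with $k<m$, let $\nu^+$ be given by (F1) for $x_k$ and $x_{k+1}$. By (F2), $D_{x_k}(\nu_k,\nu^+)\le2^kB^{G(x_k)}$. Let $\mu\in[0,1]$ be a subgradient of $G$ at $x_k$. Apply Lemma 2 with $z=x_k$ and $\nu^-=\nu_k$, and call the result $\nu_{k+1}$. Since $G(x_k)+\mu(x-x_k)\le G(x)$,
$$D_{x_i}(\nu_{k+1},\nu_k)\le2^kB^{G(x_i)}\quad(i\le k),\qquad D_{x_{k+1}}(\nu_{k+1},\nu^+)\le2^kB^{G(x_{k+1})}.$$
This proves (9) for $k+1$.

Combining (2), (8) and (9) gives $f_y(\nu_m)\le2^{20}B^{\theta/8}\rho(y)$ for every $y\in I$. Consequently,
$$W_{1/y}(\xi,\nu_m)\le4e_{1/y}+B^{-y}f_y(\nu_m)\le(4+9\cdot2^{20}B^{\theta/8})\,e_{1/y}.\qquad\square$$

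### A.5 Proof of Theorem 4.1

**(a)** Let $\nu'\in\Delta_B$ be arbitrary. Apply Lemma 1 to a $W_2$-optimal coupling for $\nu$ and a $W_1$-optimal coupling for $\nu'$. Put
$$E_1=B\,W_1(\xi,\nu'),\quad t=D_{1/2}(\nu,\nu'),\quad U=D_{1/2}(\hat\nu,\nu),\quad V=D_{1/2}(\hat\nu,\nu').$$
Averaging random matchings produces couplings with $\xi$. Hence $\mathbb EU^2\ge B\,W_2^2(\xi,\nu)$ and $\mathbb EV^2\ge Be_2^2$.

On the other hand, $U^2\le\sum_jd(X_j,y_j)^2$, and this sum has mean $B\,W_2^2(\xi,\nu)$. So equality holds, and
$$\text{almost surely, }X_j\mapsto y_j\text{ is an optimal quadratic matching}. \tag{10}$$

We also have $\mathbb EV\le\mathbb E\sum_jd(X_j,y'_{\sigma(j)})=E_1$ and $U\ge|t-V|$. Thus
$$B\delta^2\ge\mathbb E(U^2-V^2)\ge t^2-2tE_1.$$
Together with $U\le t+V$, this yields
$$t\le2E_1+\sqrt B\,\delta,\qquad\mathbb EU\le t+E_1. \tag{11}$$
Now use $W_1(\xi,\nu)\le E_1/B+t/\sqrt B$ and take the infimum over $\nu'$.

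**(b)** Choose $L\in(\sqrt{n-1},n-1)$ with $(n-1)/L>R$. By continuity, some $\vartheta\in(0,\pi/(n-1))$ satisfies $\sin((n-1)\vartheta)/\sin\vartheta=L$. Place $z_1,\dots,z_n$ on a circle, with consecutive points at distance 1 and central angle $2\vartheta$. Then
$$|z_i-z_j|=\frac{\sin(|i-j|\vartheta)}{\sin\vartheta}.$$
The function $u\mapsto\sin^2u/u$ is strictly unimodal on $(0,\pi)$, and $L^2>n-1$. Therefore
$$|z_i-z_j|^2>j-i\qquad\text{unless }j\in\{i,i+1\}. \tag{12}$$

Let $n\xi$ give these sites the masses $1+\eta,1,\dots,1,1-\eta$. Fix $B=kn$ and let $\eta\to0$. The uniform measure on the sites shows that $Be_1\le k\eta L$. By (11), any $W_2$ minimizer has exactly $k$ points within $O(\eta)$ of each site.

In a coupling of total mass $B$, let $F_{ij}$ for $i\neq j$ be the mass sent from $z_i$ to the points near $z_j$. Conservation of mass gives
$$\sum F_{ij}(j-i)=k\eta(n-1).$$
Up to a term independent of the coupling, its cost is $\sum F_{ij}(|z_i-z_j|^2+O(\eta))$. Sending mass $k\eta$ along each consecutive pair is feasible. By (12), an optimal coupling therefore has $F_{ij}=O(\eta^2)$ for $j\ne i+1$, and
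$$\sum_iF_{i,i+1}=k\eta(n-1)+O(\eta^2).$$

Each point of a minimizer is the centroid of the mass it receives. The distances from these points to the data thus sum to $k\eta(n-1)+O(\eta^2)$, which is a lower bound for $B\,W_1(\xi,\nu)$. For small $\eta$, the ratio exceeds $R$ at each of the finitely many budgets considered. □

### A.6 Proof of Theorem 4.2

Fix $\varepsilon>\max_{M\in A}e_1(M)$, and choose $\nu_M\in\Delta_M$ with $W_1(\xi,\nu_M)\le\varepsilon$ for each $M\in A$. By taking a limit, we may assume $\delta>0$. Put $n=\lceil8B/|A|\rceil$ and $m=10^7$. If $N<\max\{m,n^2\}$, then Theorem 4.1(a) suffices, so assume otherwise.

Use the notation of Section A.5(a) with budget $N$ and $\nu'=\nu_N$. Label the points so that $\sum_jd(y_j,y'_j)^2=t^2$. Let $\gamma$ be $N$ times the law of $(X,J,J')$. Its restriction $\gamma_j$ to $\{J=j\}$ is a probability measure, which we call *cluster $j$*. Define
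$$\ell=d(X,y_J),\qquad r_j=\int\ell\,\mathrm d\gamma_j,\qquad T_j(S)=\int_{\ell>S}\ell\,\mathrm d\gamma_j,$$
$$\Lambda=3N\varepsilon+\sqrt N\delta,\qquad H=160\Lambda.$$
By (10) and (11), $r_j\le t+E_1\le\Lambda$. Since $N\,W_1(\xi,\nu)\le\sum_jr_j$ and $n\le\sqrt N$, it suffices to prove
$$\sum_jr_j\le C(n\Lambda+N\delta). \tag{13}$$

**Step 1: a short path through the points of $\nu'$.** Write $\|\cdot\|$ for the distance to $\mathbb Z$, and $\operatorname{avg}$ for the average over $M\in A$. The elements of $A$ are distinct modulo $N$, so Parseval's identity gives
$$\sum_{s\bmod N}\left|\operatorname{avg}e^{2\pi iMs/N}\right|^2=\frac N{|A|}<\frac n4.$$
Among any $n$ distinct residues, some $s$ therefore has $|\operatorname{avg}e^{2\pi iMs/N}|<1/2$. For this $s$ we have $\operatorname{avg}\|Ms/N\|\ge1/(4\pi)$.

Join indices $j,k$ when $d(y'_j,y'_k)\le r$, and let $\kappa(r)$ be the number of components. For any $n$ components $\mathcal C$, the partial sums of their sizes are distinct modulo $N$. By subadditivity of $\|\cdot\|$, the numbers $\operatorname{avg}\|M|\mathcal C|/N\|$ for these components sum to at least $1/(4\pi)$.

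The closed $r/2$-neighborhoods of different components are disjoint, and their $\nu_M$-masses are multiples of $1/M$. If $\pi_M$ is a $W_1$-optimal coupling of $\nu'$ and $\nu_M$, summing over all components gives
$$\sum_{\mathcal C}\|M|\mathcal C|/N\|\le2M\,\pi_M(d>r/2).$$
Since $W_1(\nu',\nu_M)\le2\varepsilon$, it follows that $\int_0^\infty\lfloor\kappa(r)/n\rfloor\,\mathrm dr\le64\pi B\varepsilon$.

By Kruskal's algorithm, a minimum spanning tree for the metric $d\wedge H$ has length
$$\int_0^H(\kappa(r)-1)\,\mathrm dr\le nH+64\pi nB\varepsilon.$$
A depth-first traversal orders the points $y'_j$ along a path whose length $L$ in the metric $d\wedge H$ satisfies
$$L\le Cn\Lambda. \tag{14}$$

**Step 2: long moves.** Cut this path into $n'\le1+L/\Lambda\le Cn$ groups of diameter at most $\Lambda$. The corresponding groups of points $y_j$ have diameter at most $3\Lambda$.

Fix a realization satisfying (10), and let $S\ge3\Lambda$. Put $b_j=d(X_j,y_{\sigma(j)})$, and call $j$ *long* if $d(X_j,y_j)>2S$. By (10), a cycle of $\sigma$ on which $\sum b_j^2\le S^2$ contains no long index.

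Cut each of the other cycles into consecutive runs, ending a run as soon as its sum of $b_j^2$ exceeds $S^2$. Counting the possibly incomplete last runs, there are at most $2\sum_j\min\{b_j^2/S^2,1\}$ runs.

A run cannot contain two long indices in the same group. Suppose that $j$ and a later index $j'$ were such a pair. For the indices $i$ from $j$ to the predecessor of $j'$, rematch $X_i$ to $y_{\sigma(i)}$, using $y_j$ in place of $y_{j'}$. The new cost is at most $(S+3\Lambda)^2\le4S^2$, contradicting (10).

The number of long indices is therefore at most
$$4n'\Big(\sum_j\min\{d(X_j,y'_{\sigma(j)})^2/S^2,\,1\}+t^2/S^2\Big).$$
Integrating over $S\ge3\Lambda$ and taking expectations gives $\int(\ell/2-3\Lambda)_+\,\mathrm d\gamma\le8n'\Lambda$. Hence
$$\sum_jT_j(H/2)\le Cn\Lambda. \tag{15}$$

**Step 3: a competitor at each scale.** Cut the path of Step 1 into consecutive *blocks* $\beta$, each having between $m$ and $2m$ points. Let $\zeta_\beta$ be the first point of block $\beta$, and put $g_\beta=d(\zeta_\beta,\zeta_{\beta+1})$. Let $w=d(X,\zeta_\beta)$, where $\beta$ is the block containing $J'$. Then
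$$\int(w\wedge H)\,\mathrm d\gamma\le E_1+2mL,\qquad\sum_\beta(g_\beta\wedge H)\le L. \tag{16}$$

Put $s_j=40(r_j+\delta)\le H/2$ and $h=\max\{s_J,\ell\}$. Fix $0<S\le H$, and call cluster $j$ *active* if $s_j\le S$. An active cluster has $\eta_j:=\gamma_j(\ell>S)\le1/40$. Define
$$\gamma^S=\sum_{j\text{ active}}\gamma_j(\,\cdot\mid\ell\le S).$$
This measure is concentrated on $\{h\le S\}$, where it lies between $\gamma$ and $2\gamma$.

Call a block *live* if $\gamma(J'\in\beta,\,h\le S,\,w\le S)\ge1$. Let $k(S)$ be the number of other blocks, and set
$$Q(S)=\int(w\wedge S)^2\,\mathrm d\gamma+\sum_\beta(g_\beta\wedge S)^2+S^2k(S).$$
We claim that the $X$-marginal of $\gamma^S$ can be transported to a measure with integer masses at quadratic cost at most $132Q(S)$.

Call mass *regular* if its block is live and $w\le S$. The irregular mass of $\gamma^S$ is at most $2Q/S^2$. Move the mass to labelled nodes as follows.

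- Send regular mass to the point $\zeta_\beta$ of its block.
- If a cluster has positive regular mass, send its irregular mass to one of the nodes receiving that regular mass.
- If an active cluster has no regular mass, send all of it to a new node at $y_j$.

Irregular mass moves at most $3S$, so the total cost is at most $20Q$. Every node receives mass at least 1.

Join nodes at distance at most $4S$. The nodes used by cluster $j$ lie within $2S$ of $y_j$, so each component of this graph has integer mass.

The edges between consecutive live blocks with $g_\beta\le S$ form a forest. Including the at most $2Q/S^2$ new nodes, it has at most $1+3Q/S^2$ trees. It therefore extends to a spanning forest of the graph whose squared edge lengths sum to at most $49Q$.

Root each tree, and let every non-root node send to its parent the fractional part of the mass of its subtree. This is feasible because every node has mass at least 1. It makes all masses integers and costs at most $49Q$. The claim follows from $(\sqrt{20}+7)^2<132$.

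**Step 4: comparison with $\nu$.** For an active cluster $j$ of $\gamma^S$, let $a_j^2$ be its cost in this transport and $\mu_j$ the law of its destination. Put $v_j^2=\int_{J=j}\ell^2\,\mathrm d\gamma^S$. Then $\sum_ja_j^2\le132Q$, and the $L^2(\mu_j)$ norm of $d(y_j,\cdot)$ is at most $v_j+a_j$.

Leave the inactive clusters unchanged. In an active cluster, use the new transport on $\{\ell\le S\}$, and send the mass on $\{\ell>S\}$ independently to $\mu_j$. This couples $\xi$ with an element of $\Delta_N$. The cost of cluster $j$ increases by at most
$$(1-\eta_j)(a_j^2-v_j^2)+2T_j(S)(v_j+a_j)+\eta_j(v_j+a_j)^2\le3a_j^2+5T_j(S)^2-\tfrac12v_j^2.$$
Since $\nu$ is $\delta$-optimal, the total increase is at least $-N\delta^2$. Therefore
$$\sum_{j:\,s_j\le S}\left(\int_{\ell\le S}\ell^2\,\mathrm d\gamma_j-10T_j(S)^2\right)\le792Q(S)+2N\delta^2. \tag{17}$$

**Step 5: integration over scales.** Integrate (17) against $\mathrm dS/S^2$ over $[40\delta,H]$. Write $T_j=T_j(s_j)$, so that $T_j\le s_j/40$. Cluster $j$ contributes to the left side at least
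$$\begin{aligned}
\frac12\int_{\ell\le H/2}\frac{\ell^2}{\max\{s_j,\ell\}}\,\mathrm d\gamma_j-\frac{10T_j^2}{s_j}
&\ge\frac{(r_j-T_j)^2}{80(r_j+\delta)}+\frac{T_j}4-\frac{T_j(H/2)}2\\
&\ge\frac{r_j-\delta}{80}-\frac{T_j(H/2)}2.
\end{aligned}$$
The first inequality uses Cauchy–Schwarz on $\{\ell\le s_j\}$. The second uses $a^2/b\ge2a-b$.

A block that is not live has mass at least $m-1$ in $\{h>S\}\cup\{w>S\}$. Thus
$$k(S)\le\frac{\gamma(h>S)+\gamma(w>S)}{m-1}.$$
We also have $\int h\,\mathrm d\gamma\le41\sum_jr_j+40N\delta$, and $\int_0^H(a\wedge S)^2S^{-2}\,\mathrm dS\le2(a\wedge H)$ for $a\ge0$. With (16), these bounds give
$$\int_0^H\frac{Q(S)}{S^2}\,\mathrm dS\le C(E_1+L+N\delta)+\frac{41}{m-1}\sum_jr_j.$$
Because $792\cdot41/(m-1)<1/160$, the last term can be absorbed on the left. We obtain
$$\sum_jr_j\le C\Big(E_1+L+N\delta+\sum_jT_j(H/2)\Big).$$
Now (14) and (15) give (13). Letting $\varepsilon$ decrease to $\max_{M\in A}e_1(M)$ completes the proof. □
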